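# EMPIRICAL BAYES ESTIMATORS OF CONTINUOUS DISTRIBUTION FUNCTIONS THAT DOMINATE THE BEST INVARIANT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent samples of size $m$ are drawn from continuous distribution functions $F_1,\dots,F_k$, which are to be estimated under Cramér–von Mises loss ($m\ge2$) or Kolmogorov loss ($m\ge4$). Let $T$ be any empirical Bayes procedure, with monotone estimates, whose limiting risk under every prior is at most that of the best invariant estimator. We show that some procedure does asymptotically as well as $T$ under every prior, and has smaller average risk than the best invariant estimator for every $k$ and every $F_1,\dots,F_k$.

One dominating procedure has, under every prior, a limiting risk at most the largest Bayes risk among the priors that give the data the same law. No smaller bound of this kind is possible. If the sample sizes are instead drawn from a known law with unbounded support, and risks are averaged over them, this procedure is asymptotically optimal in Robbins' sense under every prior.

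Finally, for Cramér–von Mises loss and a common sample size, we give a rank estimator that is never worse than the best invariant estimator. Its risk exceeds that of the Korwar–Hollander estimator with the ideal weight by at most $C/(km)$, where $C$ is an absolute constant.

**1. Introduction.** Suppose that $k=n+1$ samples of size $m$ are available, with sample distribution functions $\hat F_1,\dots,\hat F_k$. Korwar and Hollander [12] estimate the distribution function underlying the last sample by the case $i=k$ of

$$(1.1)\qquad K_i^p=(1-p)\hat F_i+pH_i,\qquad H_i=\frac1n\sum_{j\ne i}\hat F_j .$$

They assume a Dirichlet process prior of known total mass, which fixes $p$, and prove three things. The estimator is asymptotically optimal in the sense of Robbins [15]. Its excess risk is of order $1/n$. And it has smaller overall expected loss than the sample distribution function for every $n\ge2$, so that the statistician need not wait for the past data to accumulate. Zehnwirth [22] obtained asymptotic optimality with the mass unknown.

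Here we ask whether these three properties can be had when nothing is known about the prior. We seek the third in the strong form that James and Stein [9] obtained for normal means, that is, at every value of the parameters.

The loss in [12] is squared error integrated against a fixed weight. With that loss, and all distributions allowed, the sample distribution function is admissible, and combining several problems does not change this (Cohen and Kuo [3]; see also Gutmann [7]). We therefore use the classical invariant formulation. The parameter space $\mathcal F$ is the set of continuous distribution functions on $R$. The action space $\mathcal A$ is the set of nondecreasing right-continuous functions from $R$ to $[0,1]$. The loss $L$ is one of

$$(1.2)\qquad L_1(F,a)=\int(F-a)^2\,dF,\qquad L_2(F,a)=\sup_t|F(t)-a(t)| .$$

Let $A$ be the best estimator invariant under increasing transformations of the line, and $\rho$ its constant risk. For $L_1$, Aggarwal [1] showed that

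$$(1.3)\qquad A=(m\hat F+1)/M,\qquad \rho=1/(6M),\qquad M=m+2 .$$

For $L_2$, $A$ was studied by Friedman, Gelman and Phadia [6], and $\rho$ is of order $m^{-1/2}$ [4]. In both cases $A$ is minimax for one sample [20, 21] and is at least as good as $\hat F$.

Our framework is the following. The samples $X_1,\dots,X_k$ are independent, and $X_i$ is drawn from $F_i\in\mathcal F$. Their sizes are drawn from a known law $q$, independently of each other and of the $F_i$, and all risks are averaged over the sizes. A common size $m$ is the case of degenerate $q$. *Throughout, sizes are at least 2 for $L_1$ and at least 4 for $L_2$.*

A *procedure* $G$ gives, for each $k$, estimates $G_1,\dots,G_k\in\mathcal A$ that are measurable functions of all the samples. We say that $G$ *dominates* $A$ if

$$(1.4)\qquad R(G)=\frac1k\sum_{i=1}^kE\,L(F_i,G_i)<\rho\qquad\text{for all }k\text{ and all }F_1,\dots,F_k\in\mathcal F .$$

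When the $F_i$ are independent with a common prior $\Pi$ on $\mathcal F$, let $R_n(G,\Pi)$ be the overall expected loss of $G_{n+1}$, and let $r(\Pi)$ be the minimum Bayes risk. If $G$ treats the samples symmetrically, (1.4) implies $R_n(G,\Pi)<\rho$ for every $n$ and every $\Pi$.

Past samples of bounded size need not determine the Bayes rule, as Robbins [15] noted for the binomial. For means, Johns [10] avoided the difficulty by taking one more observation in each past sample, and Ignatiadis, Saha, Sun and Muralidharan [8] asymptotically do at least as well as the Bayes rule for $m-1$ observations. Skibinsky [16] studied the binomial rule that is minimax among priors with given moments. Li and Yang [13] extend his bound to random monotone regression functions, taking the law of the data as known.

Following Skibinsky's idea, let $\mathcal K(\Pi)$ be the set of priors under which a sample has the same law as under $\Pi$, and put

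$$(1.5)\qquad r^*(\Pi)=\sup\{r(\Pi'):\Pi'\in\mathcal K(\Pi)\}.$$

On the side of domination, the closest work is that of Brown [2], who showed that $A$ is inadmissible for $L_1$, and of Yu [19] for weighted losses. Brown's estimator uses one sample and saves a fraction $O(1/m)$ of the risk. We use a small saving of this kind to pay for the errors made in learning from the other samples.

Section 2 gives the one-sample savings. In Section 3 we construct a procedure that dominates $A$ and has limiting risk at most $r^*(\Pi)$ under every prior. In Section 4 we show that any procedure that is asymptotically no worse than $A$ under each prior can be replaced, at no asymptotic cost, by one that dominates $A$. Section 5 compares $r^*$ with $r$. They are equal when the sizes are unbounded, and for a common size their difference is, on the average over $m$, of smaller order than $\rho$, uniformly in the prior. Section 6 obtains the rate $1/n$, relative to the best estimator (1.1), for $L_1$ and a common size.

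We know of no earlier estimator of distribution functions that combines (1.4) with asymptotic optimality under arbitrary priors. The procedures of Sections 3 and 4 are not meant for computation, and no rate is claimed for them. The constant in Section 6 is not evaluated. Our priors are on continuous distributions, so they include kernel mixtures of a Dirichlet process but not the process itself.

**2. Improving on $A$ with one sample.** Write $R(F,B)$ for the risk of a one-sample estimator $B$. Lemma 2.1 is Brown's result [2], averaged over his reference point and with a slightly different coefficient.

LEMMA 2.1 (Brown). *Let the loss be $L_1$, let $m\ge2$, and let $H$ be any distribution function. Then $B_H=A+(H-\int H\,d\hat F)/(2M)$ belongs to $\mathcal A$, and*

$$(2.1)\qquad R(F,B_H)\le\rho-\frac1{8M^2}\int F(1-F)\,dH .$$

PROOF. The first claim is clear from (1.3). Let $I=\int F(1-F)dH$ and let $Y$ have law $F$. Writing $H$ as a mixture of indicators gives $\operatorname{Cov}(H(Y),F(Y))=I/2$ and $\operatorname{Var}H(Y)\le I$. Since $M(A-F)=m(\hat F-F)+1-2F$,

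$$E\int\Big(H-\int H\,d\hat F\Big)(A-F)\,dF=\frac{I/2-I}{M}.$$

Hence $R(F,B_H)-\rho\le-I/(2M^2)+(1+1/m)I/(4M^2)$, which gives (2.1). ∥

We need the same kind of bound for $L_2$. We have not found it in print, so a proof is included.

LEMMA 2.2. *Let the loss be $L_2$ and let $m\ge4$. There is a $\gamma_m>0$ such that, for each distribution function $H$, some estimator $B_H$ satisfies $R(F,B_H)\le\rho-\gamma_m\int F(1-F)dH$ for all $F\in\mathcal F$.*

PROOF. An invariant estimator has a constant value $b_j$ on the gap between the $j$th and $(j+1)$st order statistics, $0\le j\le m$. Let $U_1<\dots<U_m$ be the values of $F$ at the order statistics, with $U_0=0$ and $U_{m+1}=1$. The loss is $\max(D^+,D^-)$, where

$$D^+=\max_j(U_{j+1}-b_j),\qquad D^-=\max_j(b_j-U_j).$$

Truncating, sorting and symmetrizing $b$ do not increase the risk. So we may take a minimizing $b$ with $0\le b_0\le\dots\le b_m$ and $b_j+b_{m-j}=1$.

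The $b_j$ are distinct. Suppose that $b_j=\dots=b_l$ is a maximal block with $j<l$. Lower $b_j$ and raise $b_l$ by $\epsilon$. For almost every $U$ and small $\epsilon$, the largest term from the block falls by $\epsilon$. That term exceeds all terms outside the block when $U_j$ is near 0 and $U_{l+1}$ is near 1. The right derivative of the risk is thus negative, a contradiction.

Also $P(D^+=D^-=b_0)>0$. Otherwise raise $b_0$ and lower $b_m$. The only terms that increase are the two equal to $b_0$, while $U_1-b_0$ decreases and is the largest term when $U_1$ is near 1. The derivative is again negative. By symmetry it follows that

$$(2.2)\qquad P(D^+>D^-)<1/2 .$$

Fix a point $z$. Let $\theta=F(z)$ and $t=\theta(1-\theta)$, and let $J$ be the number of observations below $z$. We modify $A$ in two ways.

First, subtract $\eta$ from $A$ if $J=1$, and add $\eta$ if $J=m-1$. Call the change in risk $f(\theta)$. As $\theta\to0$, the law of $U$ given $J=1$ tends to that of $U^*$, obtained from an unconditioned sample by changing its first observation to 0. If $D^+(U^*)\ge D^-(U^*)$, then

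$$D^+(U)\ge D^+(U^*)\ge D^-(U^*)\ge\max\{D^-(U),b_1\}.$$

Almost surely $D^+(U)=D^-(U)$ only when both equal $b_0<b_1$. So (2.2) gives $P\{D^+(U^*)\ge D^-(U^*)\}<1/2$, and a small fixed $\eta\in(0,1)$ lowers the expected loss at $U^*$. The case $\theta\to1$ is symmetric. Thus there are $c_1>0$ and $t_1\in(0,1/4)$ with

$$(2.3)\qquad f(\theta)\le-c_1t\quad\text{for }t\le t_1,\qquad f\le1\quad\text{everywhere}.$$

Second, if $J=2$, replace $b_2$ by $b_2-\epsilon$ to the left of $z$ and by $b_2+\epsilon$ from $z$ on. Call the change in risk $g(\theta)$. Take $\epsilon\le\zeta$, where $2\zeta=\min(b_2-b_1,b_3-b_2,1/3)$. The loss never rises by more than $\epsilon$. When $J=2$, the larger of the two terms from this gap falls by $\epsilon$ unless one of $U_1,\dots,U_m$ is within $2\epsilon$ of $\theta$, an event of probability at most $4m\epsilon$.

That term exceeds the terms from all other gaps by at least $\zeta$ when $U_2<\min(\theta,\zeta)$ and $U_3>\max(\theta,1-\zeta)$. The probability $e(\theta)$ of this event is continuous and positive on $(0,1)$. Since $m\ge4$, we also have $P(J=2)\le m^2t^2$. Therefore

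$$(2.4)\qquad g(\theta)\le\min\{m^2\epsilon t^2,\ -\epsilon e(\theta)+8m\epsilon^2\}.$$

Let $e_1=\min\{e(\theta):t\ge t_1\}$ and $t_2=\min\{t_1,e_1c_1/(8m^2)\}$. Average the two estimators with weights $w=e_1\epsilon/4$ and $1-w$, and truncate to $[0,1]$. By convexity the change in risk is at most $wf+(1-w)g$. For small $\epsilon$, (2.3) and (2.4) bound this by $-wc_1t/2$ when $t\le t_2$, by $-wc_1t$ when $t_2\le t\le t_1$, and by $-w$ when $t\ge t_1$. So it is at most $-\gamma_mt$. Averaging the estimator over $z$ with law $H$ completes the proof. ∥

Let $\Phi$ be the standard normal distribution function, and use $B=B_\Phi$ at each sample size. For either loss and any permitted $q$, there is a $\gamma\in(0,1]$ such that

$$(2.5)\qquad R(F,B)\le\rho-\gamma\sigma(F),\qquad \sigma(F)=\int F(1-F)\,d\Phi>0 .$$

Note that $\sigma(F)$ is the expectation of the nonnegative statistic $s(x)=|\Phi(x_1)-\Phi(x_2)|/2$.

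**3. Domination and asymptotic optimality.** The following result of Fan [5] is used twice.

THEOREM 3.1 (Fan). *Let $X$ be a compact convex subset of a Hausdorff topological vector space and $Y$ a convex set. If the real function $f(x,y)$ is upper semicontinuous and concave in $x$ and convex in $y$, then $\max_x\inf_yf=\inf_y\max_xf$.*

Identify $\mathcal A$ with the probability measures on $\bar R=[-\infty,\infty]$. Under weak convergence it is compact and metrizable, and $\mathcal F$ is a dense $G_\delta$ subset. Both losses lie in $[0,1]$, are convex in $a$, and are jointly continuous on $\mathcal F\times\mathcal A$. For $L_1$ continuity follows from $L_1=\int_0^1\{u-a(F^{-1}(u))\}^2du$. For $L_2$ it follows from Pólya's theorem and approximation of the supremum on a finite grid.

Let $\mathcal X$ be the one-point compactification of the disjoint union of the spaces $\bar R^m$, $m\ge2$. The law $Q_P=\sum_mq_mP^m$ of a sample is continuous in $P\in\mathcal A$. Write $\mu_\Pi=\int Q_P\,d\Pi(P)$.

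It is convenient to allow randomized actions. By convexity they can be replaced at the end by their means. A *rule* is a measurable map $\delta$ from $\mathcal X$ to the compact metrizable space $\mathcal A^*$ of probability measures on $\mathcal A$. Its Bayes risk is $r(\delta,\Pi)$, and $\mu\otimes\delta$ denotes the joint law of sample and action when the sample has law $\mu$. The loss is continuous on $\mathcal F\times\mathcal A^*$. We extend it to $\mathcal A\times\mathcal A^*$ by taking upper limits. For a continuous rule, $r(\delta,\Pi')$ is then upper semicontinuous on the compact set of all priors $\Pi'$ on $\mathcal A$.

LEMMA 3.2. *Let $\Pi$ be a prior on $\mathcal F$, $\mu=\mu_\Pi$ and $\mathcal K=\mathcal K(\Pi)$.*

*(a) Every prior $\Pi'$ on $\mathcal A$ with $\mu_{\Pi'}=\mu$ is concentrated on $\mathcal F$. Hence $\mathcal K$ is compact and convex.*

*(b) If $\delta_j\to\delta$ in $\mu$-measure, then $r(\delta_j,\cdot)\to r(\delta,\cdot)$ uniformly on $\mathcal K$.*

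*(c) If $\mu\otimes\delta_j\to\mu\otimes\delta$ weakly, then $r(\delta_j,\cdot)\to r(\delta,\cdot)$ pointwise on $\mathcal K$.*

PROOF. (a) Since $\mu(x_1=x_2)=0$, $\Pi'$-almost every $P$ has no atom in $\bar R$.

(b) By (a) and Prokhorov's theorem, $\mathcal K$ is tight on the Polish space $\mathcal F$. The loss is uniformly continuous on the product of $\mathcal A^*$ with any compact subset of $\mathcal F$. The claim follows because the sample has law $\mu$ under every member of $\mathcal K$.

(c) We have $r(\delta,\Pi')=\int\ell\,d(\mu\otimes\delta)$, where $\ell(x,a)$ is the posterior expected loss under $\Pi'$. The map $x\mapsto\ell(x,\cdot)$ is bounded and measurable with values in the separable space $C(\mathcal A)$. So there are jointly continuous $\ell'$ with $\int\sup_a|\ell-\ell'|\,d\mu$ arbitrarily small. This suffices, since all the joint laws have first marginal $\mu$. ∥

The risk of a rule usually has no unbiased estimator. We use estimators that are biased upward instead. Call $\psi\in C(\mathcal X)$ a *certificate* for $\delta$ if

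$$(3.1)\qquad R(F,\delta)\le\int\psi\,dQ_F\qquad\text{for all }F\in\mathcal F .$$

Choose a countable set of continuous rules that is uniformly dense among the continuous rules. For each of them choose a countable uniformly dense subset of its certificates. List the resulting pairs as $(\delta_l,\psi_l)$, $l\ge1$. The list does not depend on the prior. For every $\mu$, the listed rules are dense in $\mu$-measure among all rules, since rules with finitely many values can be approximated by means of continuous partitions of unity.

LEMMA 3.3. *In the notation of Lemma 3.2, suppose that $\sup_{\mathcal K}r(\delta,\cdot)<y$. Then there are listed pairs with $\int\psi_l\,d\mu<y$ and with $\delta_l$ arbitrarily close to $\delta$ in $\mu$-measure.*

PROOF. By Lemma 3.2(b) we may assume that $\delta$ is a listed rule. Apply Theorem 3.1 to

$$f(\Pi',\varphi)=r(\delta,\Pi')+\int\varphi\,d(\mu-\mu_{\Pi'}),$$

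where $\Pi'$ ranges over all priors on $\mathcal A$ and $\varphi$ over $C(\mathcal X)$. By Lemma 3.2(a), the infimum over $\varphi$ is $-\infty$ unless $\Pi'\in\mathcal K$. So there are $\varphi$ and $y'<y$ with $f(\cdot,\varphi)\le y'$. Taking $\Pi'$ degenerate shows that $\varphi-\int\varphi\,d\mu+y'$ is a certificate for $\delta$, with integral $y'$. A listed certificate close to it will do. ∥

Given $k$ samples, let $\tau=k^{-1/8}$, and let $\bar\psi_l$ and $\bar s$ be the averages of $\psi_l(X_i)$ and $s(X_i)$. Call the index $l$ *eligible* if

$$(3.2)\qquad l\le k,\qquad\sup|\psi_l|\le1/\tau,\qquad\bar\psi_l\le\rho-2\tau,\qquad\bar s\ge\tau .$$

LEMMA 3.4. *There is a $k_0$, depending only on $\gamma$, such that every procedure of the following kind dominates $A$. If $k\ge k_0$ and some index is eligible, it selects an eligible $l$ from the data, in any measurable way, and applies $\delta_l$ to each sample. Otherwise it applies $B$ to each sample.*

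PROOF. For $k<k_0$ use (2.5). Fix $F_1,\dots,F_k$, and let $\bar\sigma>0$ be the average of the $\sigma(F_i)$. Let $\Lambda_l=k^{-1}\sum_iL(F_i,\delta_l(X_i))$, and define $\Lambda_B$ likewise.

If $\sup|\psi_l|\le1/\tau$, the variables $L(F_i,\delta_l(X_i))-\psi_l(X_i)$ are independent, have nonpositive means by (3.1), and lie in an interval of length $3/\tau$. By Hoeffding's inequality,

$$(3.3)\qquad P(\Lambda_l>\bar\psi_l+\tau\text{ for some eligible }l)\le\epsilon_k=k\exp(-2\sqrt k/9).$$

Off this event the average loss is at most $\max(\Lambda_B,\rho-\tau)$.

Suppose that $\bar\sigma\ge\tau/2$. Then $E\Lambda_B\le\rho-\gamma\tau/2$ and $\operatorname{Var}\Lambda_B\le1/k$. The risk is therefore at most $\rho-\gamma\tau/2+k^{-1/2}+\epsilon_k$.

Suppose that $\bar\sigma<\tau/2$. Since $0\le s\le1$, we have $\operatorname{Var}\bar s\le\bar\sigma/k$, and so $P(\bar s\ge\tau)\le4\bar\sigma/(k\tau^2)$. The risk is therefore at most $\rho-\gamma\bar\sigma+4\bar\sigma k^{-3/4}$.

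Both bounds are below $\rho$ for $k\ge k_0(\gamma)$. ∥

THEOREM 3.5. *Let the loss be $L_1$ with sizes at least 2, or $L_2$ with sizes at least 4. There is a symmetric procedure $G$ that dominates $A$ and satisfies, for every prior $\Pi$ on $\mathcal F$,*

$$(3.4)\qquad\limsup_{n\to\infty}R_n(G,\Pi)\le r^*(\Pi).$$

*The same bound holds for $\limsup R(G)$ along any nonrandom array $F_1,\dots,F_k$ whose empirical distribution converges weakly to $\Pi$. Conversely, $\mathcal K(\Pi)$ contains a prior $\Pi'$ with $R_n(T,\Pi')\ge r^*(\Pi)$ for every procedure $T$ and every $n$.*

PROOF. In Lemma 3.4 select the first eligible index that minimizes $\bar\psi_l$. Apply Theorem 3.1 to $r(\delta,\Pi')$, with $\Pi'\in\mathcal K$ and $\delta$ continuous. By Lemma 3.2(b), the infimum over continuous rules is $r(\Pi')$. Thus

$$(3.5)\qquad\inf_\delta\max_{\Pi'\in\mathcal K}r(\delta,\Pi')=\max_{\Pi'\in\mathcal K}r(\Pi')=r^*(\Pi).$$

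Moreover, by (2.5),

$$(3.6)\qquad\sup_{\Pi'\in\mathcal K}r(B,\Pi')\le\rho-\gamma\int s\,d\mu<\rho ,$$

so that $r^*(\Pi)<\rho$.

Let $r^*(\Pi)<y<\rho$. By (3.5) and Lemma 3.3, some $l_0$ has $\int\psi_{l_0}d\mu<y$. In both the random and the nonrandom case, $\bar\psi_{l_0}\to\int\psi_{l_0}d\mu$ and $\bar s\to\int s\,d\mu>0$ in probability. So with probability tending to one, $l_0$ is eligible and the selected index has $\bar\psi_l<y$. By (3.3) and the boundedness of the loss, the upper limit of the risk is at most $y$. Let $y\downarrow r^*(\Pi)$.

For the converse take a maximizing $\Pi'$ in (3.5). The past samples are independent of $(F_{n+1},X_{n+1})$, so $R_n(T,\Pi')\ge r(\Pi')$. ∥

Note that, by the converse, $r^*$ is the smallest bound on the limiting risk that depends only on the law of the data, even among procedures that do not dominate $A$.

**4. The performance of an arbitrary procedure relative to $A$.** Korwar and Hollander remark that an empirical Bayes estimator typically overtakes its classical competitor only after some number $n_0$ of past samples. This number may depend on the unknown prior. We now show that in the present problem the wait can always be eliminated.

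THEOREM 4.1. *Let the loss and the sizes be as in Theorem 3.5, and let $T$ be any procedure. There is a symmetric procedure $G$ that dominates $A$ and satisfies*

$$(4.1)\qquad\limsup_nR_n(G,\Pi)\le\limsup_nR_n(T,\Pi)$$

*for every prior $\Pi$ such that*

$$(4.2)\qquad\limsup_nR_n(T,\Pi')\le\rho\qquad\text{for all }\Pi'\in\mathcal K(\Pi).$$

*In particular, if $T$ is asymptotically no worse than $A$ under each prior, then (4.1) holds under every prior.*

PROOF. Metrize weak convergence of laws on $\mathcal X\times\mathcal A$ by $d(\nu,\nu')=\sum_{h\ge1}2^{-h}|\int g_h\,d(\nu-\nu')|$, where the $g_h$ are dense in the unit ball of $C(\mathcal X\times\mathcal A)$.

Let $j=\lfloor\sqrt k\rfloor$. Permute the samples at random and form $j$ disjoint blocks of $j$ samples. In each block record the last sample and the estimate that $T$, applied to the block, gives for it. Let $\hat\nu$ be the empirical distribution of these $j$ pairs, and $\hat\mu$ that of $X_1,\dots,X_k$. In Lemma 3.4 select the first eligible index $\hat l$ that minimizes $d(\hat\mu\otimes\delta_l,\hat\nu)$. This procedure is symmetric and dominates $A$. Averaging out the randomization gives $G$ and does not increase any risk.

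Let $\Pi$ satisfy (4.2). Let $\delta^{(j)}(x)$ be the law of the estimate that $T$ gives for a sample $x$ preceded by $j-1$ independent samples with law $\mu$. This rule depends on $\Pi$ only through $\mu$, and

$$(4.3)\qquad r(\delta^{(j)},\Pi')=R_{j-1}(T,\Pi')\qquad\text{for all }\Pi'\in\mathcal K .$$

The recorded pairs are independent with law $\mu\otimes\delta^{(j)}$. By Hoeffding's inequality, each of

$$(4.4)\qquad d(\hat\nu,\mu\otimes\delta^{(j)}),\qquad\max_{l\le k}d(\hat\mu\otimes\delta_l,\mu\otimes\delta_l),\qquad\max_{l\le k}|\Lambda_l-r(\delta_l,\Pi)|$$

tends to zero in probability.

Any subsequence of values of $k$ has a further subsequence along which $\mu\otimes\delta^{(j)}$ converges. The limit has first marginal $\mu$, so it is $\mu\otimes\delta$ for some rule $\delta$. We work along this subsequence. By (4.3) and Lemma 3.2(c),

$$(4.5)\qquad r(\delta,\Pi')\le\limsup_nR_n(T,\Pi')\le\rho\qquad\text{for all }\Pi'\in\mathcal K .$$

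Let $0<\epsilon<1$, and consider the rule that follows $B$ with probability $\epsilon$ and $\delta$ otherwise. By (3.6) and (4.5), the supremum of its Bayes risk over $\mathcal K$ is below $\rho$. Lemma 3.3 gives an $l_0$ with $\int\psi_{l_0}d\mu<\rho$ and $d(\mu\otimes\delta_{l_0},\mu\otimes\delta)\le3\epsilon$. This index is eligible with probability tending to one.

Since $\epsilon$ is arbitrary, (4.4) and the definition of $\hat l$ imply $d(\mu\otimes\delta_{\hat l},\mu\otimes\delta)\to0$ in probability. By Lemma 3.2(c) and (4.4), $\Lambda_{\hat l}\to r(\delta,\Pi)$ in probability. The loss is bounded, so (4.5) gives (4.1). ∥

No continuity of $T$ is assumed, and no uniformity in (4.2). A symmetric procedure that dominates $A$ itself satisfies (4.2) for every prior. Thus exact domination restricts the attainable upper bounds on limiting risk no more than asymptotic domination does.

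**5. The difference between $r^*$ and the Bayes risk.** We first give cases in which there is no difference. Case (b) is essentially the identifiability result of Vandermeulen and Scott [18].

THEOREM 5.1. *The dominating procedure of Theorem 3.5 is asymptotically optimal, that is, $R_n(G,\Pi)\to r(\Pi)$,*

*(a) for every prior on $\mathcal F$, if $q$ has unbounded support;*

*(b) for every prior with at most $m/2$ support points, if $q_m>0$.*

PROOF. It suffices to show that $\mathcal K(\Pi)=\{\Pi\}$. By the Cramér–Wold device, a prior is determined by the laws of the bounded variables $\int g\,dF$, $g\in C(\bar R)$. If $q_m>0$, then $\mu$ determines their first $m$ moments. In (a) all moments are therefore determined. In (b) use the fact that a law with $j$ support points is the only law with its first $2j$ moments. ∥

Now let the size be a fixed $m$, and write $r_m$ and $r_m^*$. Here and in Section 6, $C$ denotes an absolute constant that may change from line to line.

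THEOREM 5.2. *For every prior on $\mathcal F$,*

$$(5.1)\qquad r_m^*\le r_{m-2}\quad(L_1,\ m\ge3),\qquad\qquad r_m^*\le r_{m-j}+Cj^{-2/3}\quad(L_2,\ 1\le j<m).$$

*Consequently, for $m_0\ge4$, the average of $r_m^*-r_m$ over $m_0\le m<2m_0$ is at most $1/(3m_0^2)$ for $L_1$, and at most $Cm_0^{-3/5}$ for $L_2$.*

These averages should be compared with $\rho$, which is of order $m_0^{-1}$ and $m_0^{-1/2}$ respectively.

PROOF. Let $a$ be an estimate based on the first $m-2$ of the observations $x_1,\dots,x_m$. Its Bayes risk for $L_1$ is

$$\tfrac13+E\big[a(x_{m-1})^2-2a(x_{m-1})1\{x_m\le x_{m-1}\}\big].$$

This is constant on $\mathcal K$, which gives the first inequality.

For $L_2$ we may assume $j\ge8$. Let $a$ be based on the first $m-j$ observations, and put $N=\lceil j^{2/3}\rceil\ge4$. Round $a$ down to a multiple of $1/(N-1)$. This changes the loss by at most $1/(N-1)$. The rounded estimate is constant on each of $N$ consecutive intervals, some possibly empty. Its loss is a function $\varphi(p)$ of their probabilities $p=(p_1,\dots,p_N)$, and $|\varphi(p)-\varphi(p')|$ is at most the largest difference between corresponding partial sums of $p$ and $p'$.

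We approximate $\varphi$ by a polynomial, using a kernel on the sphere as in Newman and Shapiro [14]. The orthonormal polynomials for the weight $w(t)=(1-t^2)^{(N-3)/2}$ on $[-1,1]$ satisfy $t\pi_l=a_{l+1}\pi_{l+1}+a_l\pi_{l-1}$, where

$$a_l^2=\frac{l(l+N-3)}{(2l+N-2)(2l+N-4)},\qquad\text{so that}\qquad0\le1-2a_l\le N^2/l^2 .$$

Put $g=\sum c_l\pi_l$ with $c_l=(j/4-|l-3j/4|)_+$. Then $g$ has degree at most $j$, and

$$(5.2)\qquad\int(1-t)g^2w\,dt=\tfrac12\sum(c_l-c_{l-1})^2+\sum(1-2a_l)c_lc_{l-1}\le\frac{CN^2}{j^2}\int g^2w\,dt .$$

Let $u=(\sqrt{p_1},\dots,\sqrt{p_N})$, and let $v$ have density proportional to $g(u\cdot v)^2$ on the unit sphere of $R^N$. Then $\tilde\varphi(p)=E\varphi(v_1^2,\dots,v_N^2)$ is a polynomial of degree at most $2j$ in $u$, even in each coordinate. It is therefore a polynomial of degree at most $j$ in $p$.

Write $v=u\cos\vartheta+\xi\sin\vartheta$, where $\xi$ is uniform on the unit sphere of $u^\perp$ and independent of $\vartheta$. By (5.2), $E\sin^2\vartheta\le CN^2/j^2$. We may take $\xi=Z/|Z|$ with $Z$ standard normal on $u^\perp$. The partial sums of $u_iZ_i$ are values of a Brownian bridge, and $|Z|$ is independent of $\xi$. Hence $E\max_h|\sum_{i\le h}u_i\xi_i|\le C/\sqrt N$. Since

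$$v_i^2-u_i^2=(\xi_i^2-u_i^2)\sin^2\vartheta+2u_i\xi_i\sin\vartheta\cos\vartheta,$$

we obtain $|\tilde\varphi-\varphi|\le C(N^2/j^2+\sqrt N/j)\le Cj^{-2/3}$.

Given the first $m-j$ observations, $\tilde\varphi(p)$ has an unbiased estimator based on the remaining $j$. Only finitely many functions $\varphi$ occur, so this estimator is bounded. Thus the overall expectation of $\tilde\varphi(p)$ is constant on $\mathcal K$, and the Bayes risk of $a$ varies over $\mathcal K$ by at most $Cj^{-2/3}$. This proves (5.1).

Finally, $r_m$ is nonincreasing in $m$, so $\sum_{m\ge m_0}(r_{m-j}-r_m)\le j\,r_{m_0-j}$. For $L_1$ take $j=2$ and use $r_{m_0-2}\le1/(6m_0)$. For $L_2$ we may assume $m_0$ large; take $j=\lceil m_0^{9/10}\rceil$ and use $r_m\le Cm^{-1/2}$. ∥

**6. A rank estimator with rate $1/n$.** In this section the loss is $L_1$, the common size is $m\ge2$, and $k=n+1\ge2$. Let $A_i$ be (1.3) for the $i$th sample, with $H_i$ as in (1.1). Define

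$$(6.1)\qquad\Omega_i=\frac m{m-1}\int\hat F_i(1-\hat F_i)\,dH_i,\qquad\Omega=\sum_i\Omega_i,\qquad\omega=E\Omega .$$

Thus $nm^2(m-1)\Omega$ counts the triples in which an observation from one sample lies between two observations from another. We have $\omega=0$ only when the samples are completely separated with probability one. Put

$$(6.2)\qquad\alpha=\frac k6\Big(m+1+\frac Mn\Big),\quad\beta=m+\frac Mn\Big(1-\frac1m\Big),\quad D=\max(\Omega,\alpha-\beta\Omega),\quad\hat p=\frac\Omega D .$$

With $A_i^p=(1-p)A_i+pH_i$, our estimator is

$$(6.3)\qquad G_i=cA_i^{\hat p}+(1-c)\Big\{A_i+\frac1{2M}\Big(H_i-\int H_i\,d\hat F_i\Big)\Big\}.$$

It belongs to $\mathcal A$, and its values between the observations depend only on the ranks.

THEOREM 6.1. *There is an absolute constant $C_0$ such that, with $c=\max(0,1-C_0/k)$, the following holds for all $k\ge2$, $m\ge2$ and $F_1,\dots,F_k\in\mathcal F$. The estimator (6.3) has $R(G)\le\rho$, strictly if $\omega>0$, and*

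$$(6.4)\qquad R(G)\le\min_{0\le p\le1}R(K^p)+\frac{C_0}{3k(m+2)} .$$

PROOF. We first find an unbiased estimator of the risk of $A^p$, in the spirit of Stein [17]. We then bound the effect of choosing $p$ from the data.

For continuous $F$ and any distribution function $H$, integration by parts gives

$$(6.5)\qquad\int(H-F)^2dF=\tfrac13-\int H(1-H)\,dF-\int F(1-F)\,dH .$$

If $H$ is continuous as well, the left side therefore equals $\int(H-F)^2dH$. Let $\bar F$ be the mean of the $F_j$, and $\bar F_i$ the mean over $j\ne i$. Then $\bar F_i-F_i=(k/n)(\bar F-F_i)$ and $\sum_i(\bar F-F_i)^2=k\bar F(1-\bar F)-\sum_iF_i(1-F_i)$. Integrating the last identity with respect to $\bar F$ yields

$$(6.6)\qquad\sum_i\int(\bar F_i-F_i)^2dF_i=\frac kn\Big\{\frac k6-\sum_i\int F_i(1-F_i)\,d\bar F_i\Big\}.$$

Spread each observation uniformly over a short interval centered at it, the intervals being disjoint. This turns $\hat F_i,H_i$ into continuous $\tilde F_i,\tilde H_i$. Let

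$$h_i=\tilde H_i-\tilde F_i,\qquad S_i=\int h_i^2\,d\tilde F_i=\int h_i^2\,d\tilde H_i,\qquad S=\sum_iS_i .$$

The statistic $S$ is a version of Kiefer's [11]. By (6.5) and (6.6),

$$(6.7)\qquad S_i=\tfrac13-\int H_i(1-H_i)\,d\hat F_i-\Big(1-\frac1m\Big)\Omega_i,\qquad S=\frac kn\Big\{\frac k6-\Big(1-\frac1m\Big)\Omega\Big\}.$$

Put $d_i=H_i-A_i$ and $V_i=S_i+(2/M-1/m)\Omega_i-1/(6M)$. By (6.7), $M\sum_iV_i=\alpha-\beta\Omega$.

Let $E_i$ denote expectation over the $i$th sample with the others fixed. Then $E_i\Omega_i=\int F_i(1-F_i)dH_i$ and $E_iA_i-F_i=(1-2F_i)/M$. Integration by parts gives

$$(6.8)\qquad E_i\int(H_i-F_i)(A_i-F_i)\,dF_i=(\tfrac16-E_i\Omega_i)/M .$$

With (1.3), (6.5) and (6.7), this implies

$$(6.9)\qquad E_i\int d_i(A_i-F_i)\,dF_i=-E_i\Omega_i/M,\qquad E_i\int d_i^2\,dF_i=E_iV_i .$$

Hence, for constant $p$,

$$(6.10)\qquad k\{R(A^p)-\rho\}=E\,\Gamma(p),\qquad\Gamma(p)=\{-2p\Omega+p^2(\alpha-\beta\Omega)\}/M .$$

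The weight $\hat p$ minimizes $\Gamma$ on $[0,1]$, and $\Gamma(\hat p)\le-\hat p\Omega/M$. The main step is to prove that

$$(6.11)\qquad k\{R(A^{\hat p})-\rho\}\le E\,\Gamma(\hat p)+\frac{C_1}k\Big\{\frac{E\hat p\Omega}M+\frac\omega{M^2}\Big\}$$

for an absolute constant $C_1$.

Fix $i$ and draw two further observations $Y_1,Y_2$ from $F_i$. Let $\mathcal Z_i$ be generated by the other samples and the unordered set of the $M$ observations from $F_i$. Given $\mathcal Z_i$, the pair $(Y_1,Y_2)$ is chosen uniformly from this set, and the $i$th sample is what remains. Put

$$W_1=d_i(Y_1)\big[A_i(Y_1)-1\{Y_2<Y_1\}\big]+\Omega_i/M,\qquad W_2=d_i(Y_1)^2-V_i .$$

The conditional means of $W_1,W_2$ given $\mathcal Z_i$ depend on the $M$ points only through their counts in the intervals formed by the other samples. By (6.9), with the other samples fixed, these means have expectation zero for every continuous $F_i$. By completeness of the multinomial family they vanish. Also

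$$(6.12)\qquad k\{R(A^{\hat p})-\rho\}-E\,\Gamma(\hat p)=\sum_iEe_i,\qquad e_i=E(2\hat pW_1+\hat p^2W_2\mid\mathcal Z_i).$$

In $e_i$ we may thus subtract any constants from $\hat p$ and $\hat p^2$.

From (6.2) we have $km/6\le\alpha\le Ckm$, $\beta\le Cm$ and $(1+\beta)k/6\le\alpha$. Using also $S\ge0$ and the formula for $\sum V_i$, we get

$$(6.13)\qquad D\ge\frac\alpha{1+\beta}\ge\frac k6,\qquad\Omega\le\frac k3,\qquad MS\le\alpha-\beta\Omega+\frac k6\le2D .$$

Let $\lambda_i=\{S_i+D/(km)\}^{1/2}$. By (6.13),

$$(6.14)\qquad\sqrt{S_i}+\sqrt{S/k}+1/m\le C\lambda_i\le C,\qquad\sum_i\lambda_i^2\le3D/m .$$

Let primes refer to any other choice of $m$ of the $M$ points as the $i$th sample. Take the spreading intervals disjoint about all $km+2$ points. Let $\Omega^{(i)}$ be the part of $\Omega$ that comes from triples involving sample $i$, so that $\sum_i\Omega^{(i)}=2\Omega$. With $v=n^{-1}\sum_{j\ne i}(\hat F_j-H_i)^2$, we have $n^{-1}\sum_{j\ne i}\hat F_j(1-\hat F_j)=H_i(1-H_i)-v$. So (6.7) gives

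$$(6.15)\qquad(1-1/m)\,\Omega^{(i)}=\tfrac13-S_i-\int v\,d\hat F_i .$$

Since $\sqrt{S_i}$ is a norm in $L^2(\tilde H_i)$, we have $|\sqrt{S_i'}-\sqrt{S_i}|\le2/m$. Each $h_j$ vanishes at $\pm\infty$, so

$$\sup h_j^2\le\int|h_j|\,(d\tilde F_j+d\tilde H_j)\le2\sqrt{S_j}.$$

The variance $v$ does not exceed the corresponding mean square about the pooled sample distribution function. At each of the $M$ points, therefore, $v\le n^{-1}\sum_jh_j^2\le4\sqrt{S/k}$. From (6.14) and (6.15),

$$(6.16)\qquad|\Omega'-\Omega|\le C\lambda_i/m .$$

Over the range (6.16), $D$ changes by at most $C\beta\lambda_i/m\le C$, and hence by a bounded factor. As a function of $\Omega$, $\hat p$ is continuous and piecewise smooth with derivative between 0 and $\alpha/D^2$. So for any two choices of the $i$th sample,

$$(6.17)\qquad|\hat p'-\hat p''|\le C\alpha|\Omega'-\Omega''|/D^2 .$$

There are now two cases, according to the value of $\Omega$ for the actual sample.

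Suppose that $\Omega\ge k/12$. At each of the $M$ points, $|d_i'-h_i|\le C/m$. The average of $|h_i|$ over these points is at most $\sqrt{S_i}+C/m$. Moreover $|d_i'|\le1$, $\Omega_i'\le1$ and $|V_i'|\le S_i'+C/m\le C\lambda_i$. Hence $E(|W_1|+|W_2|\mid\mathcal Z_i)\le C\lambda_i$. By (6.16) and (6.17), $e_i\le Ck\lambda_i^2/D^2$.

Suppose that $\Omega<k/12$. Then $D\ge\alpha/2$. Make two independent uniform choices of the $i$th sample. A triple present for one of them is absent for the other with probability at most $4/M$. Therefore

$$E(|\Omega'-\Omega''|\mid\mathcal Z_i)\le\frac8M\,E(\Omega^{(i)}\mid\mathcal Z_i).$$

Since $W_1$ and $W_2$ are bounded, (6.17) gives $e_i\le C\,E(\Omega^{(i)}\mid\mathcal Z_i)/(kM^2)$.

In all cases, then,

$$e_i\le C\,1\{\Omega\ge k/12\}\frac{k\lambda_i^2}{D^2}+\frac C{kM^2}E(\Omega^{(i)}\mid\mathcal Z_i).$$

By (6.14), the first terms sum to at most $C\,1\{\Omega\ge k/12\}\,k/(mD)\le C\hat p\Omega/(kM)$. The expectations of the second terms sum to at most $C\omega/(kM^2)$. With (6.12), this proves (6.11).

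Take $C_0=16C_1$, and let $R_0=\min_{0\le p\le1}R(A^p)\le\rho$. Lemma 2.1, applied with the other samples fixed, shows that the estimators in braces in (6.3) have average risk at most $\rho-\omega/(8kM^2)$. If $c>0$, then convexity, (6.10) and (6.11) give

$$k\{R(G)-\rho\}\le c\Big(1-\frac{C_1}k\Big)E\,\Gamma(\hat p)+\frac{C_1\omega}{kM^2}-\frac{2C_1\omega}{kM^2}\le-c^2k(\rho-R_0)-\frac{C_1\omega}{kM^2}.$$

If $c=0$, Lemma 2.1 applies directly. In both cases $R(G)\le\rho$, strictly if $\omega>0$, and

$$R(G)\le R_0+(1-c^2)\rho\le R_0+C_0/(3kM).$$

It remains to compare $A^p$ with $K^p$. Let $\Delta=k^{-1}\sum_iE\int(H_i-F_i)^2dF_i$. Then $R(K^p)=(1-p)^2/(6m)+p^2\Delta$, whose minimum is $\Delta/(1+6m\Delta)$. By Jensen's inequality and (6.6), $0\le1/6-\omega/k\le\Delta$. So (6.8) gives

$$R(A^p)\le\frac{(1-p)^2}{6M}+\frac{2p(1-p)\Delta}M+p^2\Delta .$$

At $p=1/(1+6m\Delta)$ the right side equals $\Delta/(1+6m\Delta)$. Hence $R_0\le\min_pR(K^p)$, and (6.4) follows. ∥

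When the $F_i$ are all equal, $R(K^1)=1/(6nm)$, and (6.4) gives a risk of order $1/(km)$. This is the order of the minimax risk when the equality is known in advance. Averaging (6.4) over any prior on $\mathcal F$ shows that $R_n(G,\Pi)$ exceeds the overall expected loss of the best estimator (1.1) by at most $2C_0\rho/(n+1)$.
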